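# Dynamic range without fine tuning: a sum rule for the mean-field response of undirected excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic range of a homogeneous excitable network has a sharp peak at the critical coupling. Here we determine how far topology can widen this peak, within the mean-field theory of Larremore, Shew, and Restrepo for the steady state of two-state nodes. For undirected networks we prove a sum rule: at stimulus $\eta$, the collective part of the sensitivity, integrated over the logarithm of the coupling, is less than $\ln(1/\eta)$. We then find the largest dynamic range that an undirected network can maintain while its coupling varies by a factor $e^w$, with $w\le1$. For response threshold $F_*$ and upper stimulus threshold one, it equals $10\log_{10}[\ell/(wF_*)]+o(1)$ decibels as $\ell=\ln(w/F_*)\to\infty$. Heterogeneous modular networks attain this value, while homogeneous networks fall short by an unbounded amount. In the same regime, the limit survives within 12 dB if the log-ratio of the weights of opposite links is at most $\frac12(wF_*/\ell)^{1/4}$, and it disappears if this log-ratio may reach $7(wF_*)^{1/4}$.

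---

Networks of excitable elements can respond to stimuli far too weak to produce an appreciable response in uncoupled elements. In simple models [1,2] and in cortical cultures [3], this ability is greatest near the onset of self-sustained activity. Larremore, Shew, and Restrepo [2] located the optimum where the largest eigenvalue $\lambda$ of the connectivity matrix is one. They also found that heterogeneity lowers the peak, and suggested that selection for dynamic range may favor homogeneous networks. A real network, however, cannot hold its coupling exactly fixed. Simulations show that hierarchical modular networks can have a high dynamic range over an extended interval of couplings [4,5], but they do not show how much is possible. In this Letter, we answer that question for the steady-state equations of Ref. [2]. We prove a bound that holds for every undirected topology, construct networks that attain it asymptotically, and find how much asymmetry is needed to escape it.

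We consider $N$ nodes, each resting or excited. When updated, an excited node returns to rest. A resting node $i$ is excited by the stimulus with probability $\eta=1-e^{-h}\in(0,1)$, and independently by each excited node $j$ with probability $1-e^{-A_{ij}}$, where $A_{ij}\ge0$. For weak links this probability is approximately $A_{ij}$. Equation (4) of Ref. [2] for the steady-state excitation probabilities is

$$p_i=(1-p_i)\left[1-e^{-h-(Ap)_i}\right].\tag{1}$$

Our results concern exact solutions of Eq. (1), whose relation to a stochastic model is established below. The network is *undirected* if $A$ is symmetric, and *regular* if all degrees $\sum_jA_{ij}$ have the same positive value. As in Ref. [2], we tune a fixed topology $B$ by rescaling its weights. We write $A=e^sB$, so that $s$ is $\ln\lambda$ up to an additive constant.

The response is $F(s,h)=\langle p\rangle$, where $\langle\cdot\rangle$ averages over nodes. The evoked response, the sensitivity, and the sensitivity with the network input $Ap$ held fixed are

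$$E=F(s,h)-F(s,0^+),\qquad \chi=\partial_hF,\qquad \chi_0=\langle(1-p)(1-2p)\rangle .$$

Thus $\chi-\chi_0$ is the collective part of the sensitivity. Let $\eta_*$ be the stimulus at which $E$ reaches a threshold $F_*$, with $\eta_*=1$ if it never does. We use the dynamic range $\Lambda=10\log_{10}(1/\eta_*)$ of Ref. [2], in which the upper stimulus threshold is set to one.

In Ref. [2], the peak value for a regular network was found to be $10\log_{10}[2/(3F_*^2)]$ to leading order. We study instead the dynamic range that can be guaranteed throughout a window of couplings,

$$\Lambda_w(B)=\sup_{s_0}\ \inf_{s_0\le s\le s_0+w}\Lambda(s).\tag{2}$$

We first collect some facts that do not require symmetry. Equation (1) is equivalent to

$$g(p_i)=h+(Ap)_i,\qquad g(x)=\ln\frac{1-x}{1-2x}=\sum_{n\ge1}g_nx^n,\tag{3}$$

where $0\le x<1/2$ and $g_n=(2^n-1)/n$. Note that $g'(x)=1/[(1-x)(1-2x)]$ and $g_{n+1}\ge\frac32g_n$. With $\gamma(x)=g(x)/x$ and $\gamma(0)=1$, we have

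$$\gamma'\ge\tfrac32\gamma,\qquad 1\le\gamma\le\gamma^2\le g'\le(1-2x)^{-2}.\tag{4}$$

Here $\gamma^2\le g'$ says that the logarithmic mean of $1-x$ and $1-2x$ is at least their geometric mean. The iterates of $p\mapsto g^{-1}(h+Ap)$, started from zero, increase to a positive solution of Eq. (3). This solution is nondecreasing in $h$ and in $A$.

Let $p$ and $\tilde p$ be any solutions for $A$ and $e^wA$ at the same $h$, with $w\ge0$. We claim that

$$\max_j\ \ln\frac{\tilde p_j}{p_j}\le2\,\mathrm{arsinh}\frac{w}{\sqrt{24h}}\le\ln\Big(2+\frac{w^2}{6h}\Big).\tag{5}$$

Suppose that the largest ratio is $r>1$, attained at node $i$, and put $c(x)=[g(x)-h]/x$. Since $A\tilde p\le rAp$, Eq. (3) gives $c(\tilde p_i)\le e^wc(p_i)$. The function $c$ is strictly increasing and $c(p_i)\ge0$, so this forces $c(p_i)>0$. On $[p_i,\tilde p_i]$, Eq. (4) gives

$$(\ln c)'=\frac{\gamma'}{\gamma}+\frac{hg'}{g(g-h)}\ge\frac32+\frac h{x^2}.$$

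Integrating, we obtain

$$w\ge(\tilde p_i-p_i)\Big(\frac32+\frac h{p_i\tilde p_i}\Big)\ge\sqrt{6h}\,\big(r^{1/2}-r^{-1/2}\big).$$

This is the first inequality in Eq. (5). The second follows from $(x+\sqrt{1+x^2})^2\le2+4x^2$. Taking $w=0$ shows that the solution is unique, as is familiar for epidemic models [6].

Let $D$ be the diagonal matrix with entries $D_i=g'(p_i)$, and let $z=Dp$. Since $Ap=g(p)-h<Dp$ entrywise, the spectral radius of $D^{-1}A$ is less than one. Hence

$$R=(D-A)^{-1}=\sum_{n\ge0}(D^{-1}A)^nD^{-1}\tag{6}$$

exists and has nonnegative entries. By the implicit function theorem, $p$ is smooth in $h$ and $A$. Differentiating Eq. (3) gives

$$\partial_hp=R\mathbf 1,\qquad \partial_sp=RAp=Rz-p.\tag{7}$$

In particular, $\chi=N^{-1}\sum_{i,j}R_{ij}\ge\langle1/D\rangle=\chi_0$.

We can now state the sum rule. Let $K(x)=\ln x-3x+x^2$. *For every undirected network without isolated nodes and every $\eta\in(0,1)$,*

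$$\int_{-\infty}^{\infty}(\chi-\chi_0)\,ds\le K\Big(\frac12\Big)-K\Big(\frac{\eta}{1+\eta}\Big)<\ln\frac1\eta.\tag{8}$$

*The first inequality is an equality if and only if every connected component is regular.*

To prove this, note that $K'(p_i)=1/z_i$. By Eq. (7) and the symmetry of $R$,

$$\partial_s\langle K(p)\rangle=\frac1N\sum_{i,j}R_{ij}\frac{z_j}{z_i}-\chi_0=\chi-\chi_0+\frac1{2N}\sum_{i,j}R_{ij}\frac{(z_i-z_j)^2}{z_iz_j}.\tag{9}$$

The last term is nonnegative. As $s$ runs from $-\infty$ to $\infty$, each $p_i$ rises from $\eta/(1+\eta)$ to $1/2$, so integration gives the first inequality. The second follows from $K'(x)<1/x$. By Eq. (6), $R_{ij}>0$ exactly when $i$ and $j$ lie in the same component. The last term in Eq. (9) therefore vanishes exactly when $p$ is constant on each component. By Eq. (3) and uniqueness, this happens exactly when each component is regular.

Thus no undirected topology has more area under its collective sensitivity curve than a regular network. There is also a bound for each finite interval. *For every undirected network, every $h>0$, and every window $J$ of length $w$,*

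$$\int_J\chi\,ds\le w+2\,\mathrm{arsinh}\frac w{\sqrt{24h}},\tag{10}$$

$$\int_JE\,ds\le h\Big[w+1+\ln\Big(2+\frac{w^2}{6h}\Big)\Big].\tag{11}$$

Indeed, the symmetry of $R$, together with $p_j/p_i+p_i/p_j\ge2$ and $z_j\ge p_j$, gives

$$\chi\le\frac1N\sum_{i,j}R_{ij}\frac{z_j}{p_i}=1+\partial_s\langle\ln p\rangle.\tag{12}$$

The equality here is Eq. (7) and does not use symmetry. Integrating over $J$ and applying Eq. (5) proves Eq. (10). For Eq. (11), we integrate Eq. (10) over the stimulus and use

$$\int_0^h2\,\mathrm{arsinh}\frac w{\sqrt{24y}}\,dy=2h\,\mathrm{arsinh}\frac w{\sqrt{24h}}+\int_0^h\frac{w\,dy}{\sqrt{w^2+24y}},$$

in which the last integral is at most $h$.

We record two consequences. First, letting $w\to0$ in Eq. (10) gives $\chi\le1+(6h)^{-1/2}$, and hence $E\le h+\sqrt{2h/3}$. The baseline $F(s,0^+)$ is therefore a uniform limit of continuous functions, so $E$ is jointly continuous in $s$ and the symmetric matrix $B$.

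Second, *if the responses of a sequence of undirected networks converge for all $s$ and all $h>0$, then the limit satisfies $E=O(h\ln^3(1/h))$ as $h\to0$, for almost every $s$.* To see this, note that the right side of Eq. (11) bounds $\int_J[F(s,h)-F(s,h')]\,ds$ for $0<h'<h$. Passing to the limit and then letting $h'\to0$ shows that the limiting response obeys Eq. (11). Hence $\sum_{k\ge1}2^kk^{-3}E(s,2^{-k})$ is integrable on every window, and so is finite almost everywhere. Monotonicity in $h$ completes the argument. A power law $E\sim h^\alpha$ with $\alpha<1$ therefore cannot persist over an interval of couplings, even as $N\to\infty$.

These bounds complement earlier work. References [2,7] describe the response through the leading eigenvectors of $A$, and Ref. [8] locates the peak using the nonbacktracking matrix. Equations (8)–(11) instead use the whole resolvent, so they also cover localized eigenvectors and networks with many successive transitions. Equation (12) is in the spirit of the differential inequalities of Aizenman and Barsky [9], although theirs bound the coupling derivative by the field derivative and ours does the reverse. There is no conflict with the Griffiths phases of Refs. [4,5], which arise from finite regions whose activity ends through rare fluctuations. That effect is absent from Eq. (1). We know of no earlier bound of the type (8)–(11) that holds for all undirected topologies.

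We next show that Eq. (1) is exact for a stochastic model in the limit of weak links. Let each node be updated at the times of its own rate-one Poisson clock, and let $a=\max_{i,j}A_{ij}$. *For this asynchronous dynamics on any network, directed or not, the stationary distribution satisfies*

$$\big|\Pr(i\text{ is excited})-p_i\big|\le3a/\eta^2.\tag{13}$$

Consequently, Eq. (11) and the exclusion of power laws hold for limiting stochastic responses of undirected networks when $a\to0$ before $\eta\to0$, however $N$ grows. For the synchronous updating of Refs. [1,2], Eq. (1) remains an approximation, and we make no claim about the exact process.

The proof uses the standard graphical construction [10]. Give each node independent rate-one Poisson processes of *resets* and *attempts*. An attempt at $i$ carries a stimulus flag with probability $\eta$, and a Poisson number of pointers to each $j$, with mean $A_{ij}$. A node is excited if some attempt since its last reset was flagged or pointed to a node that was then excited. This reproduces the transition rates.

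Now explore backward in time from $i$. On reaching a node, reveal its attempts since its last reset, together with their flags, and then follow the pending pointers one at a time. Stop on finding a flag, in which case $i$ is excited, or on running out of pointers, in which case it is resting. Until a pointer hits a node already reached, this agrees with a branching process in which every pointer leads to a fresh copy of its target. Each copy has $n$ attempts with probability $2^{-n-1}$. The probabilities $\pi_i$ that the branching process finds a flag therefore satisfy

$$1-\pi_i=\sum_{n\ge0}2^{-n-1}e^{-n[h+(A\pi)_i]}.$$

This is Eq. (1), so $\pi=p$.

It remains to bound the probability of a repeated node. The attempt counts and flags of successive copies can be drawn in advance as an independent, identically distributed sequence, in which each term is flagged with probability $\eta/(1+\eta)$. The number $Z$ of terms before the first flagged one is geometric, with second moment $\eta^{-1}+2\eta^{-2}$. Given $Z$, each of these terms has $(1-\eta)/(1+\eta)\le1$ attempts on average. Reveal the pointers of an attempt at node $k$ by scanning a unit-rate Poisson process along consecutive intervals of lengths $A_{k1},\dots,A_{kN}$. A repeat can occur only while we scan the interval of a node already reached, and these intervals have total length at most $aZ$ per attempt. The probability of a repeat is at most the mean length so scanned, which is at most $a(\eta^{-1}+2\eta^{-2})$. This proves Eq. (13).

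We now return to Eq. (1) and ask which topology best withstands an uncertain coupling. From here on, $0<w\le1$ and $\ell=\ln(w/F_*)$ exceeds a sufficiently large absolute constant. All implied constants are absolute. *The optimum over undirected networks is*

$$\sup_B\Lambda_w(B)=10\log_{10}\frac{\ell}{wF_*}+O\Big(\frac{\ln\ell}{\ell}\Big),\tag{14}$$

*and connected networks with arbitrarily weak links attain it within this error. Every regular network satisfies*

$$\Lambda_w\le10\log_{10}\frac3{wF_*}.\tag{15}$$

The advantage of heterogeneity is thus at least $10\log_{10}(\ell/3)-o(1)$ decibels, which grows slowly but without bound.

Put $\theta=2\ln\ell/\ell$ and $h_\pm=(1\pm\theta)wF_*/\ell$. Since $h_\pm\le e^{-\ell}$, the difference between $h_\pm$ and the corresponding $\eta$ is absorbed by the error in Eq. (14). At $h=h_-$, the right side of Eq. (11) is

$$wF_*(1-\theta)\Big[1+\frac{\ln\ell}\ell+O\Big(\frac1\ell\Big)\Big]<wF_*.$$

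Every window therefore contains a coupling at which $E(s,h_-)<F_*$. This proves the upper bound in Eq. (14).

For the other two bounds, consider a regular network of degree $e^s$. Its response $P(s,h)$ solves $g(P)=h+e^sP$. Since $g(P)\ge P$ and $e^s\le\gamma(P)\le1/(1-2P)$, for every $b>0$ we have

$$P(-b,h)\le\frac h{1-e^{-b}},\qquad P(b,h)\ge\frac{1-e^{-b}}2.\tag{16}$$

Its sensitivity is $\chi_{\rm reg}=1/[g'(P)-e^s]$. By Eq. (4), $g'(P)\ge\max(1,e^{2s})$, so $E_{\rm reg}\le h/(1-e^{-|s|})$. Every window contains a point with $|s|\ge w/2$, where reaching $F_*$ requires $h\ge F_*(1-e^{-w/2})\ge0.39\,wF_*$. Hence $\eta_*\ge wF_*/3$ there, which proves Eq. (15).

A regular network concentrates its area near a single coupling, so we spread that area out. For a regular network the last term of Eq. (9) vanishes. For $b\le1$, Eq. (16) and $1-e^{-b}\ge b/2$ then give

$$\int_{-b}^b\chi_{\rm reg}\,ds\ge K(P(b,h))-K(P(-b,h))\ge\ln\frac{b^2}{8h}-\frac54.$$

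Integrating over the stimulus yields

$$\int_{-b}^bE_{\rm reg}\,ds\ge h\Big[\ln\frac{b^2}h-3\Big].\tag{17}$$

Set $b=w/\ell$. Let $B$ consist of $M$ complete graphs of equal size, with degrees $e^{-s_1},\dots,e^{-s_M}$, where the $s_k$ are evenly spaced over $[-b,w+b]$. Its evoked response is $M^{-1}\sum_kE_{\rm reg}(s-s_k,h)$. As $M\to\infty$, this Riemann sum converges uniformly for $s\in[0,w]$. At $h=h_+$, Eq. (17) shows that its limit is at least

$$\frac1{w+2b}\int_{-b}^bE_{\rm reg}\,ds\ge F_*(1+\theta)\Big[1-\frac{\ln\ell}\ell-O\Big(\frac1\ell\Big)\Big]>F_*.$$

For some finite $M$, therefore, $E(s,h_+)>F_*$ throughout $[0,w]$. Enlarging the modules at fixed degrees makes the links arbitrarily weak without changing $E$. By continuity, joining the modules with sufficiently weak symmetric links preserves the strict inequality. This completes the proof of Eq. (14).

The resulting networks are strongly assortative, with a degree density approximately proportional to $1/d$ over a range matched to the window. Their transition is smeared in the sense of Ref. [11]. Combining differently tuned subnetworks is itself an established idea, used in Refs. [12,13] to combine sensitivity with specificity and to cover different stimulus intervals. What Eq. (14) adds is that, against an uncertain coupling, no undirected architecture does asymptotically better.

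The bound is also informative at moderate parameters. Take $F_*=0.01$ and $w=0.4$, a tolerance of about $\pm20\%$. Evaluating Eq. (11) at $h=8\times10^{-4}$ shows that every undirected network has $\Lambda_w<31$ dB. For comparison, the tuned peak of Ref. [2] is 38 dB, and uncoupled nodes give 20 dB.

Finally, we ask how exact the symmetry must be. One-way coupling between critical layers is known to enlarge the dynamic range [1,14], but far less directionality suffices to defeat Eq. (14). Say that $B$ has *asymmetry at most $\epsilon$* if $B_{ij}\le e^\epsilon B_{ji}$ for all $i,j$. *With $w$ and $\ell$ as above, the supremum over such networks satisfies*

$$\sup_B\Lambda_w\le10\log_{10}\frac\ell{wF_*}+12\qquad\text{if }\ \epsilon\le\tfrac12(wF_*/\ell)^{1/4},\tag{18}$$

$$\sup_B\Lambda_w=\infty\qquad\text{if }\ \epsilon\ge7(wF_*)^{1/4}.\tag{19}$$

To prove Eq. (18), we use the geometric symmetrization $S_{ij}=\sqrt{A_{ij}A_{ji}}$ [15]. Put $\rho=\cosh(\epsilon/2)$. Then $A_{ij}+A_{ji}\le2\rho S_{ij}$ and, since $\epsilon\le1$, $S_{ij}\le2A_{ij}$. Fix $s$ and take $h=wF_*/(14\ell)$. Our assumptions give

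$$8(\rho-1)\le1.03\,\epsilon^2\le\sqrt h\le\tfrac14.$$

Let $q=p(s,0^+)$, $\delta=p-q>0$, and $T_i=[g(p_i)-g(q_i)]/\delta_i$. Equation (3) gives $T_i\delta_i=h+(A\delta)_i$. Convexity gives $1\le\gamma(p_i)\le T_i\le g'(p_i)$, and the power series gives

$$T_i-\gamma(q_i)=p_i\sum_{n\ge1}g_{n+1}\sum_{k=0}^{n-1}p_i^kq_i^{n-1-k}\ge\tfrac32p_iT_i.$$

For any real vector $y$, summing $2S_{ij}y_iy_j\le A_{ij}y_i^2p_j/p_i+A_{ji}y_j^2p_i/p_j$ yields

$$y^TSy\le\sum_i\Big[\gamma(p_i)-\frac h{p_i}\Big]y_i^2.\tag{20}$$

Equation (20) holds at every stimulus, so letting the stimulus vanish also gives $y^TSy\le\sum_i\gamma(q_i)y_i^2$. Hence $Q=\sum_iT_i\delta_i^2-\delta^TS\delta$ satisfies

$$Q\ge\sum_i\frac{h\delta_i^2}{p_i},\qquad Q\ge\frac32\sum_ip_iT_i\delta_i^2.\tag{21}$$

We have $\sqrt h\,T_i\le p_iT_i+\frac83h/p_i$. This is immediate if $p_i\ge\sqrt h$, and otherwise follows from $T_i\le g'(1/4)=\frac83$. By Eq. (21), $\delta^TS\delta\le\sum_iT_i\delta_i^2\le4Q/\sqrt h$. Therefore

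$$h\sum_i\delta_i=\sum_iT_i\delta_i^2-\delta^TA\delta\ge Q-(\rho-1)\,\delta^TS\delta\ge\frac Q2.\tag{22}$$

Let $W=D^{-1/2}SD^{-1/2}$. By Eq. (20), $I-W$ is positive definite, and by Eq. (4), $W_{ij}\ge S_{ij}(1-2p_i-2p_j)$. Also, $(S\delta)_i\le2(A\delta)_i\le2T_i\delta_i$. Equations (21) and (22) now give

$$\delta^T(I-W)\delta\le Q+8\sum_ip_iT_i\delta_i^2\le\tfrac{19}3Q\le13h\sum_i\delta_i.$$

By the Cauchy–Schwarz inequality, it follows that

$$\sum_i\delta_i\le13h\,\mathbf 1^T(I-W)^{-1}\mathbf 1.$$

Next, use Eq. (6) to expand $\sum_{i,j}R_{ij}z_j/p_i$ as a sum over walks. The geometric mean of the terms for a walk and its reversal is the product of the entries of $W$ along the walk. The sum is therefore at least $\mathbf 1^T(I-W)^{-1}\mathbf 1$. The equality in Eq. (12) then gives $E\le13h(1+\partial_s\langle\ln p\rangle)$. By Eq. (5), every window satisfies

$$\int_JE\,ds\le13h\Big[w+\ln\Big(2+\frac{w^2}{6h}\Big)\Big]=\frac{13}{14}wF_*\Big[1+O\Big(\frac{\ln\ell}\ell\Big)\Big]<wF_*.$$

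Thus $E<F_*$ somewhere in the window. Since $10\log_{10}14<11.5$, this proves Eq. (18).

To prove Eq. (19), we use a biased chain [16], which amplifies weak input by convective instability [17]. It suffices to take $\epsilon=7(wF_*)^{1/4}$, which is at most one. Put $b=\epsilon^2/18$. Then $b\le w$, $b^2\ge6wF_*$, and $\ln\rho\ge2b$.

Consider a path of $n$ nodes with forward weights $e^{\epsilon/2}/2$ and backward weights $e^{-\epsilon/2}/2$. Its matrix is diagonally similar to that of the symmetric path with weights $1/2$, so its spectral radius is less than one. For $s\le0$, the inequality $q\le g(q)=Aq$ forces $q=0$, and so $E=F$.

On the other hand, the interior nodes have in-degree $\rho e^s$, which is at least $e^b$ when $s\ge-b$. After $t$ steps of the increasing iteration that constructs $p$, every node more than $t$ steps from both ends has the same value as in a regular network of that degree. Fix any $h>0$, and let $n\to\infty$ and then $t\to\infty$. By Eq. (16),

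$$\liminf_{n\to\infty}F(-b,h)\ge P(b,h)\ge\frac{1-e^{-b}}2>\frac b3.$$

By monotonicity in $s$, a sufficiently long path has $E>b/3$ throughout $[-b,0]$.

Now take $M=\lceil w/b\rceil\le2w/b$ disjoint copies of this path, with weights multiplied by $e^{-b},\dots,e^{-Mb}$. At every $s\in[0,w]$, one copy has evoked response above $b/3$. Hence $E>b^2/(6w)\ge F_*$ for the whole network. Since $h$ was arbitrary, Eq. (19) follows. The links can again be made arbitrarily weak, by replacing each node with $m$ copies and dividing the weights by $m$.

In summary, for the steady-state equations of two-state excitable networks, an undirected topology can redistribute collective sensitivity among couplings but cannot raise its total above that of a regular network. When the tolerance $w\le1$ is much larger than the threshold $F_*$, this fixes the best achievable dynamic range up to a vanishing error. Regular networks miss the optimum, and assortative modular networks reach it. The limit holds, within 12 dB, up to an asymmetry of order $(wF_*)^{1/4}$, a threshold we determine up to a factor of order $\ell^{1/4}$. The suggestion that selection for dynamic range favors homogeneity [2] thus depends on how precisely the coupling can be held. For undirected networks with an uncertain coupling, the same theory favors a spread of degrees matched to that uncertainty.

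---

[1] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[2] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011); arXiv:1008.0022.

[3] W. L. Shew *et al.*, J. Neurosci. **29**, 15595 (2009).

[4] P. Moretti and M. A. Muñoz, Nat. Commun. **4**, 2521 (2013).

[5] F. V. Torres, M. Copelli, and L. L. Gollo, arXiv:2610.32328 (2026).

[6] A. Lajmanovich and J. A. Yorke, Math. Biosci. **28**, 221 (1976).

[7] D. B. Larremore, W. L. Shew, E. Ott, and J. G. Restrepo, Chaos **21**, 025117 (2011).

[8] R. Zhang and S. Pei, Chaos **28**, 013103 (2018).

[9] M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).

[10] T. E. Harris, Ann. Probab. **6**, 355 (1978).

[11] T. Vojta, J. Phys. A **39**, R143 (2006).

[12] L. L. Gollo, J. R. Soc. Interface **14**, 20170207 (2017).

[13] J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. Research **2**, 013115 (2020).

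[14] E. F. Galera and O. Kinouchi, arXiv:2006.11254 (2020).

[15] A. J. Schwenk, Linear Algebra Appl. **75**, 257 (1986).

[16] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[17] R. J. Deissler, J. Stat. Phys. **40**, 371 (1985).
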